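# Safe Linear Bandits Under Exact Power Flow Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Hutchinson, Zibaie, Pedarsani and Alizadeh showed that safe linear bandits admit $\tilde{\mathcal O}(d\sqrt T)$ regret when the constraint set is a union of convex sets around the origin. Their motivating example is power flow, yet in that example they learn over a convex subset of the feasible loads. We ask whether the exact feasible set meets their condition, and how much reward non-convexity can add. On radial networks with a narrow voltage band, both answers depend on one explicit number $\rho$, which compares rated losses with the operating limits. The condition holds for $\rho<1$ and can fail for $\rho>1$. The largest gain from non-convexity is a factor of $1+\rho$, then $2\sqrt\rho$, and finally $2+2\sqrt2$, whatever the size of the network. A learner that solves $2d$ convex programs per round loses only this factor, and no polynomial-time safe learner loses less unless $\mathrm{NP}=\mathrm{RP}$. A single cycle makes the gain unbounded.

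**INDEX TERMS** Safe bandit, power flow, star-shaped set, hardness of approximation.

## I. INTRODUCTION

In the model of [1], a learner maximizes an unknown linear reward while keeping an unknown linear response $Ax_t$ inside a known set. The set need not be convex. It must be a union of convex sets that all contain one ball around the origin, and we call such a set *regular*. The intended application is electricity pricing, where $Ax_t$ is the vector of loads on a distribution network. However, [1] does not determine whether the feasible loads form a regular set, and its pricing experiment uses a single norm ball. This leaves a natural question: *what does regularity gain over convexity on a power network?*

We answer it in three steps. Theorem 1 gives a checkable condition under which the exact AC feasible set is regular. Theorem 2 constructs one convex set whose dilation by a size-independent factor contains every regular set of feasible loads. Theorem 3 shows that the condition and the factor are sharp as the voltage band narrows, and that the factor is a barrier for every efficient learner.

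**TABLE 1.** Worst-case behavior. The radial rows are limits as the voltage band narrows, uniformly over network size and topology.

| Network | Feasible set always regular? | Gain over convex sets, and best ratio of an efficient learner |
|---|---|---|
| radial, $\rho<1$ | yes | $1+\rho$ |
| radial, $1<\rho\le3+2\sqrt2$ | no | $2\sqrt\rho$ |
| radial, $\rho\ge3+2\sqrt2$ | no | $2+2\sqrt2$ |
| with cycles | no | unbounded |

### A. RELATED WORK

#### 1) SAFE LINEAR BANDITS

Round-wise linear constraints were treated in [2], [3], and convex constraint sets in [4]. Efficient methods for linear constraints appear in [5]. The closest work is [1], which takes regularity as a hypothesis. General compact sets are allowed in [6], with $\tilde{\mathcal O}(T^{2/3})$ regret under a geometric assumption. Work on learning prices under network constraints commonly linearizes the power flow, e.g. [7].

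#### 2) GEOMETRY OF POWER FLOW

Without operating limits, the solvable loads of a radial network with a uniform $R/X$ ratio form a convex set [8]. This can fail when the ratios differ [9]. Convex subsets of the solvable or feasible loads, called convex restrictions, are constructed in [10]–[12].

Our restriction combines known devices. We bound the linearized voltage as in [13], enclose the losses in an envelope as in [12], and apply Brouwer's theorem as in [11]. To our knowledge, the regularity threshold and the sharp comparison with all star-shaped sets of feasible loads are new.

#### 3) COMPLEXITY OF POWER FLOW

Deciding AC feasibility is NP-hard, even on trees [14]. That result does not locate an approximation threshold. We obtain one from the hypergraph coloring theorem of Austrin, Guruswami and Håstad [15].

### B. PAPER ORGANIZATION

Sections II and III describe the model, and Section IV develops the tools. Section V proves regularity, Section VI gives the efficient learner, and Section VII gives the matching lower bounds.

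### C. NOTATION

We write $[N]=\{1,\dots,N\}$, and $\mathbb B_\infty$ is the unit ball of $\|\cdot\|_\infty$. Inequalities, products, quotients, powers, absolute values and maxima of vectors are entrywise. For positive definite $\Sigma$, let $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$.

## II. PROBLEM SETUP

A network is a connected graph on a substation $0$ and buses $[N]$. Each line has an impedance $\zeta_{ij}\ne0$ with nonnegative real and imaginary parts. With $V_0=1$, the voltages $V\in\mathbb C^N$ determine the loads
$$s_i=V_i\sum_{j\sim i}\overline{(V_j-V_i)/\zeta_{ij}} .$$
There are two kinds of limits. Every $|V_i|^2$ must lie in $[v_-,v_+]:=[1-\varepsilon,1+\varepsilon]$, where $0<\varepsilon<1$. The apparent power at a designated end of each line must not exceed that line's rating, which is positive and finite.

The *feasible set* $\mathcal F$ consists of the loads produced by some $V$ within these limits. It is a compact subset of $\mathbb C^N\cong\mathbb R^n$, where $n=2N$. Fixed power factors, as in [1], simply confine the loads to a subspace.

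*Definition 1 (Regular Set, from Assumption 4 in [1]):* A closed set is *regular with margin* $\bar r>0$ if it is a union of convex sets that each contain $\bar r\mathbb B_\infty$.

Every regular subset of $\mathcal F$ lies in the *core*
$$\mathcal F^\star:=\{s:\lambda s\in\mathcal F\text{ for all }\lambda\in[0,1]\}.$$
These are the loads that stay feasible under uniform curtailment. If $\mathcal F$ is regular, then $\mathcal F^\star=\mathcal F$.

In round $t\in[T]$, the learner is shown $\mathcal X_t\subseteq\mathbb R^d$, plays $x_t\in\mathcal X_t$, and sees noisy values of the reward $\theta^\top x_t$ and the load $Ax_t$. The network is known, while $\theta$ and $A$ are not. The learner is *safe* if $Ax_t\in\mathcal F$ in every round. For $\alpha\ge1$, we use the $\alpha$-regret in the sense of [16],
$$R_T^\alpha:=\sum_{t=1}^T\Big(\frac1\alpha\max_{x\in\mathcal X_t,\ Ax\in\mathcal F^\star}\theta^\top x-\theta^\top x_t\Big).$$
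Its benchmark is at least as strong as any obtained by applying [1] to a regular subset of $\mathcal F$.

## III. ASSUMPTIONS

The first assumption concerns the learning problem.

*Assumption 1 (Actions, Parameters and Noise):* Each $\mathcal X_t$ is a closed convex subset of the Euclidean unit ball and contains $0$. Also $\|\theta\|\le1$, and the rows of $A$ have norm at most a known $S_A\ge1$. Each noise coordinate is conditionally centered and $1$-subgaussian.

The second concerns the network and is in force in Sections IV–VI.

*Assumption 2 (Radial Network):* The graph is a tree, and ratings apply at the downstream end of each line. The arguments of the impedances lie in an interval of length $\psi<\pi/2$. With $\kappa:=\cos\psi$, we have $\varepsilon\le1/9$ and $2\sqrt\varepsilon<\kappa$.

The usual band of about $\pm5\%$ corresponds to $\varepsilon=0.1$, which permits $\psi\le50^\circ$. The number of buses, the impedance magnitudes and the ratings are arbitrary.

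## IV. PRELIMINARIES

### A. THE LOSS RATIO

Line $k$ joins bus $k$ to its parent and has impedance $\zeta_k$ and rating $c_k$. For $j,k\in[N]$, write $j\preceq k$ if $j$ lies on the path from $0$ to $k$, and $j\prec k$ if also $j\neq k$. Let $v_k=|V_k|^2$, let $\ell_k$ be the squared current in line $k$, and let $S_k$ be the power it delivers. With $F_k(s):=\sum_{l\succeq k}s_l$, the AC equations on a tree are equivalent to the branch flow equations (see [13]):
$$S_k=F_k(s)+\sum_{l\succ k}\zeta_l\ell_l,\qquad 1-v_i=2\sum_{j\preceq i}\operatorname{Re}(\bar\zeta_jF_j(s))+(M\ell)_i,\qquad \ell_k=\frac{|S_k|^2}{v_k},$$
where
$$M_{ik}:=2\sum_{j\preceq i,\ j\prec k}\operatorname{Re}(\bar\zeta_j\zeta_k)+|\zeta_k|^2\,\mathbf 1\{k\preceq i\}.$$
Rotating all $\zeta_k,s_k,S_k$ by a common phase preserves the equations and limits. We may therefore take the impedance arguments in $[\pi/4-\psi/2,\pi/4+\psi/2]$.

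Collect the numbers $1-v_k$, $\operatorname{Re}S_k$ and $\operatorname{Im}S_k$ into $p\in\mathbb R^{3N}$. For any $\xi\in\mathbb R^{3N}$, denote the corresponding components by $\xi^v_k\in\mathbb R$ and $\xi_k^S\in\mathbb C$, and set
$$\|\xi\|_*:=\max_k\max\big(|\xi_k^v|/\varepsilon,\ |\xi_k^S|/c_k\big).$$
This norm is monotone: $|\xi|\le|\xi'|$ implies $\|\xi\|_*\le\|\xi'\|_*$. Now $s\in\mathcal F$ exactly when some $\ell$ satisfies
$$p=Hs+B\ell,\qquad \|p\|_*\le1,\qquad \ell=\Phi(p):=|S|^2/v. \tag{1}$$
Here $H$ is the real-linear lossless model. The matrix $B$ is nonnegative. Its rows are those of $M$, together with $(\operatorname{Re}\zeta_l\,\mathbf 1\{l\succ k\})_l$ and $(\operatorname{Im}\zeta_l\,\mathbf 1\{l\succ k\})_l$ for each $k$. We call a solution $\ell$ of (1) an *operating point* of $s$.

*Definition 2 (Loss Ratio):* With $\bar\ell_k:=c_k^2/v_-$, the loss ratio is $\rho:=\|B\bar\ell\|_*$.

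Thus $\rho$ is the largest share of any limit that losses would use if all lines ran at their ratings. Every operating point has $\ell\le\bar\ell$, and hence $\|B\ell\|_*\le\rho$. To convert units, we also set $\Lambda:=\max_{w\in\mathbb B_\infty}\|Hw\|_*$.

### B. LOSSES ARE NEARLY QUADRATIC

An individual $\ell_k$ need not be close to $|F_k(s)|^2$, because line $k$ may carry nothing but downstream losses. We show that the weighted sums $B\ell$ are nevertheless close to $B|F(s)|^2$.

Let $W$ be the matrix obtained from $M$ by replacing each $\operatorname{Re}(\bar\zeta_j\zeta_k)$ with $|\zeta_j||\zeta_k|$, so that $\kappa W\le M\le W$. For $u\in\mathbb R_+^N$, define
$$L_k(u):=\sum_{l\succ k}|\zeta_l|u_l,\qquad \nu(u):=\frac{\|Mu\|_\infty}{\varepsilon}\le\|Bu\|_*,\qquad \omega:=\sqrt{\frac{\varepsilon}{2(1-\sin\psi)}}.$$
Assumption 2 gives $\omega\le\sqrt\varepsilon/\kappa<1/2$. The next lemma is an elementary tree analogue of potential estimates used for Riccati equations [17].

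*Lemma 1:* For every $u\ge0$,
$$B\,L(u)^2\le\omega^2\nu(u)\,Bu,\qquad W\,L(u)^2\le\tfrac12\|Wu\|_\infty\,Wu.$$

*Proof:* Suppose that $m\ge0$ satisfies $m_k/|\zeta_k|\le\chi\,m_l/|\zeta_l|$ whenever $k\prec l$. Expanding one factor of $L_k=L_k(u)$ gives
$$\sum_km_kL_k^2=\sum_l|\zeta_l|u_l\sum_{k\prec l}m_kL_k\le\chi\sum_lm_lu_l\sum_{k\prec l}|\zeta_k|L_k\le\frac\chi2\|Wu\|_\infty\,m^\top u.$$
The last step uses $(Wu)_l\ge2\sum_{k\preceq l}|\zeta_k|L_k$.

The rows of $W$ satisfy the hypothesis with $\chi=1$, because for $k\prec l$,
$$\frac{W_{ik}}{|\zeta_k|}\le2\sum_{j\preceq i,\ j\preceq k}|\zeta_j|\le\frac{W_{il}}{|\zeta_l|}.$$
This proves the second claim. It also shows that the rows of $M$ satisfy the hypothesis with $\chi=1/\kappa$. The other rows of $B$ satisfy it with $\chi=\tan(\pi/4+\psi/2)=(1+\sin\psi)/\kappa$. The first claim follows from $\|Wu\|_\infty\le\varepsilon\nu(u)/\kappa$. ■

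*Lemma 2:* Let $q(s):=B|F(s)|^2$ and $g(s):=\|W|F(s)|^2\|_\infty^{1/2}$. If $\ell$ is an operating point of $s$ and $\tau:=\|W\ell\|_\infty^{1/2}$, then
$$\big(\sqrt{v_-}-\omega\sqrt{\nu(\ell)}\big)\sqrt{B\ell}\le\sqrt{q(s)}\le\big(\sqrt{v_+}+\omega\sqrt{\nu(\ell)}\big)\sqrt{B\ell}, \tag{2}$$
$$\tau\big(\sqrt{v_-}-\tau/\sqrt2\big)\le g(s)\le\tau\big(\sqrt{v_+}+\tau/\sqrt2\big). \tag{3}$$

*Proof:* We have $|S|=\sqrt{v\ell}$ and $|S-F(s)|\le L(\ell)$. Apply the triangle inequality in the Euclidean seminorm weighted by a row of $B$ or $W$, and then apply Lemma 1. For (3), maximize over the rows. ■

### C. LEARNING ON A REGULAR SET

Let $\Sigma_t=I+\sum_{j<t}x_jx_j^\top$, let $\hat\theta_t,\hat A_t$ be the corresponding ridge estimates, and put
$$\beta:=\sqrt{d\log(1+T)+2\log((n+1)/\delta)}+S_A.$$
We use one of the two widths
$$\varphi_t(x)=\beta\|x\|_{\Sigma_t^{-1}}\qquad\text{or}\qquad\varphi_t(x)=\sqrt d\,\beta\,\|\Sigma_t^{-1/2}x\|_\infty.$$

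> **Algorithm 1.** Input: a regular set $\mathcal G$ with margin $\bar r$.
>
> 1. Find $\tilde x_t\in\arg\max\{\hat\theta_t^\top x+(1+1/\bar r)\varphi_t(x):x\in\mathcal X_t,\ \hat A_tx\in\mathcal G\}$.
> 2. Play $x_t=\tilde x_t/(1+\varphi_t(\tilde x_t)/\bar r)$.

This combines the enlarged bonus of [2], [3], the scaling step of [4], [5], and the polyhedral width of [18]. It avoids the factor $n$ in the bound for convex sets in [1, Theorem 5].

*Proposition 1:* Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 keeps $Ax_t\in\mathcal G$ for all $t$. With the first width, its regret against the best actions satisfying $Ax\in\mathcal G$ is then at most
$$2(1+1/\bar r)\,\beta\sqrt{2dT\log(1+T/d)}.$$
With the second width, the bound is multiplied by $\sqrt d$, and for convex $\mathcal G$ line 1 consists of $2d$ convex programs.

*Proof:* Deferred to the Appendix. ■

## V. REGULARITY OF THE FEASIBLE SET

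Our first result shows that the exact constraints can be used when rated losses fit inside the limits.

*Theorem 1:* Suppose that
$$\Delta:=1-\rho\,v_+/v_--2\omega\sqrt{\rho/v_-}>0.$$
Then $\mathcal F$ is regular with margin $\Delta/(5\Lambda)$. Consequently, Algorithm 1 with $\mathcal G=\mathcal F$ and the first width is safe and has $\tilde{\mathcal O}(d\sqrt T)$ regret against the exact AC optimum, with probability at least $1-\delta$.

For fixed $\psi$, the condition reads $\rho<1-\mathcal O(\sqrt\varepsilon)$. At $\varepsilon=0.1$ and $\psi=30^\circ$, it holds for $\rho\le0.45$. This covers unbranched feeders with a common rating $c$ and $c\sum_k|\zeta_k|\le0.2$, about four times the permitted voltage deviation.

As in the classical criterion for starlike maps [19], we show that moving the load toward the origin moves $p$ strictly inside its limits. The main step is a contraction estimate in the norm $\|e\|_B:=\|B|e|\|_*$ on $\mathbb R^N$.

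*Lemma 3:* Let $J$ be the derivative of $\Phi$ at any $p$ with $\|p\|_*\le1$. Then
$$\|J\xi\|_B\le3\rho\|\xi\|_*,\qquad \|JBe\|_B\le\sigma\|e\|_B,\qquad\text{where }\sigma:=\frac{\rho\varepsilon}{v_-}+2\omega\sqrt{\frac\rho{v_-}}.$$

*Proof:* With $\ell=\Phi(p)$, differentiation gives
$$J\xi=\frac{\ell\,\xi^v+2\operatorname{Re}(\bar S\xi^S)}{v},\qquad\text{so}\qquad|J\xi|\le\frac{\bar\ell}{v_-}|\xi^v|+2\sqrt{\frac{\bar\ell}{v_-}}\,|\xi^S|. \tag{4}$$
Hence $|J\xi|\le(2+\varepsilon/v_-)\|\xi\|_*\bar\ell$, which gives the first claim.

For the second, let $\xi=Be$ and $E=\|e\|_B$. Then $|\xi^v|\le\varepsilon E$ and $|\xi^S|\le L(|e|)$. Cauchy–Schwarz in each row, followed by Lemma 1, gives
$$B\big(\sqrt{\bar\ell}\,L(|e|)\big)\le\omega\sqrt E\,\sqrt{(B\bar\ell)(B|e|)}.$$
A monotone norm satisfies $\|\sqrt{ab}\|_*\le\sqrt{\|a\|_*\|b\|_*}$ for $a,b\ge0$, by the AM–GM inequality. The right side therefore has norm at most $\omega\sqrt\rho\,E$. Substituting into (4) proves the claim. ■

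*Proof of Theorem 1:* Fix $s\in\mathcal F$ with operating point $\ell$, and fix $w$ with $\|Hw\|_*\le r:=\Delta/5$. Note that
$$1-\sigma=\Delta+\rho/v_-\in[\rho,1].$$
By Lemma 3, $I-JB$ is invertible. The implicit function theorem thus extends $\ell$ to a differentiable solution of the two equations in (1) along $s+\eta(w-s)$, for small $\eta$.

Let dots denote derivatives at $\eta=0$, and put $e=\ell+\dot\ell$. Since $Hs=p-B\ell$,
$$\dot p+p=Hw+Be.$$
Equation (4) gives $Jp=\ell+\ell/v$. Together with $\dot\ell=J\dot p$, this yields
$$e=JBe+JHw-\ell/v.$$
Lemma 3 now implies
$$\|e\|_B\le\frac{\rho/v_-+3\rho r}{1-\sigma}\le1-\Delta+3r,\qquad\text{so}\qquad\|\dot p+p\|_*\le1-\Delta+4r=1-r.$$
Therefore $p(\eta)=(1-\eta)p+\eta(\dot p+p)+o(\eta)$ has norm at most $1-r\eta+o(\eta)$. It follows that $s+\eta(w-s)\in\mathcal F$ for all small $\eta\geq0$.

This holds at every point of the closed set $\mathcal F$, so the whole segment from $s$ to $w$ lies in $\mathcal F$. Hence $\mathcal F$ is the union, over $s\in\mathcal F$, of the convex hulls of $\{s\}\cup(r/\Lambda)\mathbb B_\infty$. Proposition 1 gives the regret bound. ■

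## VI. EFFICIENT LEARNING

With $\mathcal G=\mathcal F$, line 1 of Algorithm 1 is a non-convex problem. We now allow any $\rho$ and use a convex set instead. Define
$$\gamma:=\big(\sqrt{v_-}-\sqrt2\,\omega\big)^{-2},\qquad\mathcal C:=\Big\{s:\big\|\max\big(-Hs,\ Hs+\gamma q(s)\big)\big\|_*\le1\Big\}.$$
Assumption 2 ensures that $\sqrt2\,\omega<\sqrt{v_-}$. Each entry of the maximum is convex and nonnegative, so $\mathcal C$ is convex. It can be written with $\mathcal O(N)$ second-order cone constraints. Also define
$$h(\rho):=\min_{0<\lambda\le1}\Big(\frac1\lambda+\lambda\rho\Big)=\begin{cases}1+\rho,&\rho\le1,\\2\sqrt\rho,&\rho\ge1,\end{cases}\qquad\alpha^\star(\rho):=\min\big(h(\rho),\,2+2\sqrt2\big).$$

*Theorem 2:* We have $\mathcal C\subseteq\mathcal F^\star\subseteq\alpha\,\mathcal C$ for a factor $\alpha$ with the following properties.

1. It is bounded by a constant that depends only on $\varepsilon$ and $\psi$.
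2. As $\varepsilon\to0$, it is at most $(1+\mathcal O(\sqrt\varepsilon))\,\alpha^\star(\rho)$, where the implied constant depends only on $\psi$.

The set $\mathcal C$ has margin $\bar r=1/(\Lambda(1+\sqrt{\gamma\rho}))$. Algorithm 1 with $\mathcal G=\mathcal C$ and the second width solves $2d$ convex programs per round. With probability at least $1-\delta$, it is safe and has $R_T^\alpha\le\tilde{\mathcal O}(d^{3/2}\sqrt T)$.

We begin with the first inclusion.

*Lemma 4:* $\mathcal C\subseteq\mathcal F^\star$.

*Proof:* Fix $s\in\mathcal C$ and let $\mathcal K=\{\ell\ge0:B\ell\le\gamma q(s)\}$. This set is nonempty and convex, and it is compact because $M_{kk}>0$.

For $\ell\in\mathcal K$, the vector $p=Hs+B\ell$ lies between $Hs$ and $Hs+\gamma q(s)$. Thus $\|p\|_*\le1$ and $\|Hs\|_*\le1$, which gives $\nu(\ell)\le2$. By Lemma 1,
$$\sqrt{B\Phi(p)}\le\frac{\sqrt{q(s)}+\sqrt2\,\omega\sqrt{B\ell}}{\sqrt{v_-}}\le\frac{1+\sqrt{2\gamma}\,\omega}{\sqrt{v_-}}\sqrt{q(s)}=\sqrt{\gamma q(s)}.$$
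So the continuous map $\ell\mapsto\Phi(Hs+B\ell)$ sends $\mathcal K$ to itself, and Brouwer's theorem supplies an operating point. Hence $\mathcal C\subseteq\mathcal F$. Since $\mathcal C$ is convex and contains $0$, it lies in $\mathcal F^\star$. ■

To apply (2) without any assumption on the ratings, we need to bound $\nu$ on the core.

*Lemma 5:* Let $K:=16\kappa/(\kappa-2\sqrt\varepsilon)^2\ge16$. If $s\in\mathcal F^\star$ and $\lambda\in[0,1]$, then every operating point $\ell$ of $\lambda s$ satisfies $\nu(\ell)\le1+\lambda(K-1)$.

*Proof:* Let $y=\max_i(-Hs)^v_i$. The voltage limits give
$$\big|\,\|M\ell\|_\infty-\lambda y\,\big|\le\varepsilon \tag{5}$$
for every operating point of $\lambda s$. It therefore suffices to show that $X:=1+y/\varepsilon\le K$, and we may assume $y>2\varepsilon$.

First take $\lambda=2\varepsilon/y$. An operating point exists because $s\in\mathcal F^\star$. By (5), it has $\varepsilon\le\tau^2\le3\varepsilon/\kappa<1$. Since $v_-\ge8/9$, (3) gives
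$$\lambda g(s)\ge\tau(4/3-\tau)/\sqrt2\ge\sqrt{\varepsilon/2}.$$
The last inequality holds at both ends of $[\sqrt\varepsilon,1]$, and hence throughout by concavity. Thus $y\le2\sqrt{2\varepsilon}\,g(s)$.

Next take $\lambda=1$. Now $\tau^2\le\varepsilon X/\kappa$ by (5), while (3) and $v_+\le10/9$ give $y\le3\sqrt\varepsilon\,\tau+2\sqrt\varepsilon\,\tau^2$. Therefore
$$X\big(1-2\sqrt\varepsilon/\kappa\big)\le1+3\sqrt{X/\kappa}\le4\sqrt{X/\kappa},$$
which rearranges to $X\le K$. ■

*Proof of Theorem 2:* Fix $s\in\mathcal F^\star$ with operating point $\ell$. Put $u=B\ell$, $p=Hs+u$ and $\varrho=\|u\|_*\le\rho$. Lemmas 2 and 5 give
$$q(s)\le\Gamma_0u,\qquad\Gamma_0:=\big(\sqrt{v_+}+\omega\sqrt K\big)^2.$$

Suppose that $\lambda\in(0,1]$ and $\Gamma\ge\gamma\Gamma_0$ are such that an operating point $\ell'$ of $\lambda s$ satisfies
$$B\ell'\le\lambda^2\Gamma u. \tag{6}$$
Let $p'=\lambda Hs+B\ell'$, and define
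$$f:=|p'|/\lambda+\lambda\Gamma u,\qquad a:=1/\lambda+\lambda\Gamma\varrho\ \ge\|f\|_*.$$
By (6), $-Hs\le f$. Since $Hs\le p'/\lambda$ and $1/a\le\lambda$, we also have $Hs+\gamma q(s)/a\le f$. Dividing both inequalities by $a$ shows that $s/a\in\mathcal C$. Moreover, $0\le u=p-Hs\le|p|+f$. We have shown that
$$s\in a\,\mathcal C\qquad\text{and}\qquad\varrho\le1+a. \tag{7}$$

For part 1, take $\Gamma=\gamma\Gamma_0$ and $\lambda=1/\max(K,2\Gamma)$. Lemma 5 gives $\nu(\ell')\le2$, so (2) implies (6). By (7), $a\le1/\lambda+(1+a)/2$, and hence
$$a\le1+2\max(K,2\gamma\Gamma_0).$$

For part 2, let $\varepsilon$ be small enough that $\omega\sqrt K<\sqrt{v_-}$, and take
$$\Gamma=\Gamma_0\big(\sqrt{v_-}-\omega\sqrt K\big)^{-2}=1+\mathcal O(\sqrt\varepsilon).$$
Lemmas 2 and 5 now give (6) for every $\lambda\in(0,1]$. The best choice of $\lambda$ yields
$$a=h(\Gamma\varrho)\le\Gamma h(\varrho)\le\Gamma h(\rho).$$
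If $\varrho\le1$, then $a\le2\Gamma$. Otherwise (7) reads $\varrho\le1+2\sqrt{\Gamma\varrho}$, so $\sqrt\varrho\le\sqrt\Gamma+\sqrt{\Gamma+1}\le(1+\sqrt2)\sqrt\Gamma$. In either case $a\le(2+2\sqrt2)\Gamma$, and hence $a\le\Gamma\alpha^\star(\rho)$.

Finally, if $\|Hw\|_*\le r:=1/(1+\sqrt{\gamma\rho})$, then $q(w)\le r^2B\bar\ell$. Since $r+\gamma\rho r^2\le1$, we get $w\in\mathcal C$, which proves the margin. Any benchmark action divided by $\alpha$ lies in $\mathcal X_t$ and has its load in $\mathcal C$. Proposition 1 completes the proof. ■

*Remark 1:* The constant in part 1 is crude: it is about $238$ for $\varepsilon=0.1$ and $\psi=0$. Moderate $\rho$ gives much more. Take $\alpha=\max\big(1+\rho,\ \gamma(\sqrt{v_+}+\omega\sqrt\rho)^2/2\big)$. For any $s\in\mathcal F$, (2) gives $\gamma q(s)/\alpha\le2u$. Both $-Hs$ and $Hs+\gamma q(s)/\alpha$ are then at most $|p|+u$, so $\mathcal F\subseteq\alpha\mathcal C$. For $\varepsilon=0.1$, $\psi=0$ and $\rho=1/2$, this factor is below $1.83$.

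*Remark 2:* The norm ball of [10], used in [1], has no size-independent guarantee. Take a path with unit impedances, large ratings and $F_k=(-1)^k\xi$, where $\xi>0$. That ball requires $\sum_kk|s_k|=N^2\xi\le1/4$. Membership in $\mathcal C$ only needs $2\xi+\gamma N^2\xi^2\le\varepsilon$, so the ball loses a factor of order $N$.

## VII. LOWER BOUNDS

Fix a network, and consider the instances formed by joining copies of it at the substation, with a rational polytope as the action set. Joining copies does not change $\rho$, $\psi$ or $\Lambda$. We call a learner *efficient with ratio $\alpha$* for this network if, on all such instances:

- it runs in time polynomial in $T$ and the instance size;
- with probability at least $2/3$, it is safe and $R_T^\alpha\le PT^{1-c}$, where $c>0$ is a constant and $P$ is polynomial in $S_A$ and the instance size.

*Theorem 3:* Consider the network with one line, of impedance $1$ and loss ratio $\rho>0$.

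1. If $\rho>1$, then $\mathcal F$ is not regular for all sufficiently small $\varepsilon$.
2. If $1\le\alpha<\alpha^\star(\rho)$, then for all sufficiently small $\varepsilon$, no convex $\mathcal C'\subseteq\mathcal F$ satisfies $\mathcal F^\star\subseteq\alpha\mathcal C'$. Moreover, no learner is efficient with ratio $\alpha$ unless $\mathrm{NP}=\mathrm{RP}$.

For every $\varepsilon\in(0,1)$ and every $\alpha\ge1$, the conclusions of part 2 also hold for some network with seven nodes and one cycle.

In particular, for $\rho<1$ and a narrow band, ratio $1$ is statistically attainable by Theorem 1, while efficient learners stop at $1+\rho$ in the limit. Both hardness claims come from the following configuration.

*Definition 3 (Fork):* Loads $a,b$ form a *fork of ratio* $\alpha_1>1$ if

- the segments $[0,a+b]$ and $[0,a-b]$ lie in the interior of $\mathcal F$, and
- $\lambda a\notin\mathcal F$ for all $\lambda\in[1/\alpha_1,1]$.

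*Fact 1 ([15]):* For every fixed $k\ge1$, it is NP-hard to distinguish the following two cases for a $(2k+1)$-uniform hypergraph. In the first, some $2$-coloring gives every edge at least $k$ vertices of each color. In the second, every $2$-coloring has a monochromatic edge.

*Lemma 6:* If a network has a fork of ratio $\alpha_1$, then the conclusions of part 2 hold for every $\alpha\in[1,\alpha_1)$. They hold even if $\mathcal F^\star$ is replaced by a suitable regular subset, whose margin does not depend on the number of copies.

*Proof:* Both conditions are open in $(a,b)$, so we may take $a,b$ rational. Thickening the two segments by a small cube gives a regular set $\mathcal G\subseteq\mathcal F$. If $\mathcal G\subseteq\alpha\mathcal C'$ with $\mathcal C'$ convex, then $\mathcal C'$ contains the infeasible load $a/\alpha$. This proves the first conclusion.

Since $\mathcal F$ is closed, there is $\eta>0$ such that
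$$\lambda\in[1/\alpha_1,1]\ \text{ and }\ \lambda a+wb\in\mathcal F\quad\Longrightarrow\quad|w|\ge\eta. \tag{8}$$
Fix $k\ge1$ with $(2k+1)\eta>1$. Given a $(2k+1)$-uniform hypergraph on $[m]$, join $m$ copies of the network. The substation voltage is fixed, so the feasible set is $\mathcal F^m$. It contains $\mathcal G^m$, which is regular with the same margin as $\mathcal G$. Let
$$\mathcal X=\Big\{(\lambda,w)\in[0,1]\times[-1,1]^m:\ \Big|\sum_{j\in e}w_j\Big|\le1\text{ for every edge }e\Big\}.$$
The reward is $\lambda$, copy $j$ receives the load $\lambda a+w_jb$, and there is no noise.

In the first case of Fact 1, the coloring $w\in\{\pm1\}^m$ gives an action $(1,w)$ with reward $1$ and load in $\mathcal G^m$. In the second case, no action has both $\lambda\ge1/\alpha_1$ and $\min_j|w_j|\ge\eta$. Indeed, some edge would be monochromatic under $\operatorname{sign}(w)$, and its sum would exceed $1$ in absolute value.

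To meet Assumption 1, divide the actions by $d=m+1$ and multiply $A$ by $d$. Rewards are then divided by $d$, and $S_A=\mathcal O(d)$. Simulate the learner for a polynomial horizon $T$ with
$$PT^{1-c}<T(1/\alpha-1/\alpha_1)/d.$$
Accept if it plays an action that, before rescaling, has $\lambda\ge1/\alpha_1$ and $\min_j|w_j|\ge\eta$. In the first case, the regret bound, safety and (8) force acceptance with probability at least $2/3$. In the second case, we never accept. Hence $\mathrm{NP}=\mathrm{RP}$. ■

Next we describe the feasible set of a single line.

*Lemma 7:* For the one-line network of Theorem 3, write the load as $s=-\varepsilon Y/2+\mathrm i\sqrt\varepsilon\,Z$ with $Y,Z$ real. For all sufficiently small $\varepsilon$:

- a given compact subset of $\mathcal U:=\{|Y-Z^2|<1,\ Z^2<\rho\}$ lies in the interior of $\mathcal F$;
- a given compact subset of $\{|Y-Z^2|>1\}$ is disjoint from $\mathcal F$.

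*Proof:* With $v=1+\varepsilon x$, feasibility means that $Z^2+\varepsilon Y^2/4\le\rho v_-$ and that
$$x=Y-\frac{Z^2+\varepsilon Y^2/4}{1+\varepsilon x}$$
has a solution $x\in[-1,1]$. The right side is $Y-Z^2+\mathcal O(\varepsilon)$, uniformly on bounded sets. This gives the second claim. The first follows from the intermediate value theorem, applied on a compact neighborhood of the given set. ■

*Proof of Theorem 3:* For part 1, choose $1<R<\rho$ and $\max(2\sqrt R,R-1)<Y<R+1$. By Lemma 7, $(Y,\sqrt R)$ is feasible and its multiple $(Y/\sqrt R,1)$ is not. So $\mathcal F\ne\mathcal F^\star$.

For part 2, fix $\alpha_1\in(\alpha,\alpha^\star(\rho))$ and choose $0<R<\min(\rho,3+2\sqrt2)$ with $h(R)>\alpha_1$. Since $R<3+2\sqrt2$, we also have $h(R)>R-1$. We can thus choose $Y$ with
$$\max(\alpha_1,R-1)<Y<h(R).$$
For $\lambda\in[0,1]$, the definition of $h$ gives $\lambda Y-\lambda^2R<1$. Concavity in $\lambda$ gives $\lambda Y-\lambda^2R>-1$. Hence the segments from $0$ to $(Y,\pm\sqrt R)$ lie in $\mathcal U$. Also $\lambda Y>1$ for $\lambda\ge1/\alpha_1$. By Lemma 7, $a=(Y,0)$ and $b=(0,\sqrt R)$ form a fork, and Lemma 6 applies.

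For the last claim, take a triangle on the nodes $0,1,2$. Attach leaves $3,4$ to bus $1$ and leaves $5,6$ to bus $2$. All impedances are $1$. All ratings are $1$, except that the tie line $\{1,2\}$ has rating $c_0$. Let $a$ place loads $\xi,-\xi$ at buses $3,4$, and let $b$ place loads $\xi,-\xi$ at buses $5,6$, where $\xi>0$.

The map $V\mapsto s$ has an invertible derivative at $V=\mathbf 1$, because the reduced Laplacian is invertible. Its local inverse commutes with the graph automorphisms that fix $0$. Each load $\lambda(a\pm b)$ is fixed by an automorphism that exchanges buses $1$ and $2$. For small $\xi$, its local solution therefore has $V_1=V_2$ and meets all limits strictly. So the first condition of Definition 3 holds for every $c_0>0$.

Fix $\alpha_1>\alpha$, and suppose the second condition fails along a sequence $c_0\to0$. By compactness, some $\lambda a$ with $\lambda\ge1/\alpha_1$ has a solution within the voltage band with $V_1=V_2$. Buses $2,5,6$ draw no current and the tie carries none, so $V_2=1$, and thus $V_1=1$. The substation then supplies no power. The loads sum to zero, so the total loss $\sum_{\{i,j\}}|V_i-V_j|^2$ over the lines is zero. All currents therefore vanish, contradicting $\lambda\xi\ne0$. Hence $(a,b)$ is a fork for small $c_0$, and Lemma 6 applies. ■

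*Remark 3:* Most of the limiting factor is already present at $\varepsilon=0.1$. Take one line with impedance and rating $1$, and let $a=-0.2$ and $b=0.635\,\mathrm i$. The voltage solves $v^2-v+2v\operatorname{Re}s+|s|^2=0$. At $s=\lambda(a\pm b)$ with $\lambda\in[0,1]$, the left side is positive at $v=1.1$ and negative at $v=0.9$, because $0.44<|a\pm b|^2<0.45$. The load $\lambda a$ is feasible only if $0.2\lambda\le1.1-\sqrt{1.1}$. This is a fork of ratio $3.9$.

## VIII. CONCLUSION

The regularity condition of [1] covers exact power flow on radial networks whose rated losses fit inside the operating limits. In the narrow-band limit, its largest gain over convexity is exactly $\alpha^\star(\rho)\le2+2\sqrt2$, and recovering any of that factor is NP-hard in the worst case. With cycles, the gain has no bound.

The constants are sharp only as $\varepsilon\to0$, and their exact values at a fixed band remain open. Our model is single-phase, has no shunts, and takes zero load as the safe baseline. It would be interesting to know whether unbalanced three-phase feeders behave like trees or like networks with cycles.

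## APPENDIX

### A. PROOF OF PROPOSITION 1

By [20, Theorem 2] and a union bound, with probability at least $1-\delta$, for all $t\le T$ and all $x$,
$$|(\hat\theta_t-\theta)^\top x|\le\beta\|x\|_{\Sigma_t^{-1}},\qquad\|(\hat A_t-A)x\|_\infty\le\beta\|x\|_{\Sigma_t^{-1}}.$$
We work on this event. Both widths are at least $\beta\|x\|_{\Sigma_t^{-1}}$, and the second is at most $\sqrt d$ times this.

If $z\in\mathcal G$ and $\|z'-z\|_\infty\le\varphi$, then $z'/(1+\varphi/\bar r)$ is a convex combination of $z$ and a point of $\bar r\mathbb B_\infty$. It therefore lies in $\mathcal G$. Taking $z=\hat A_t\tilde x_t$ and $z'=A\tilde x_t$ proves that $Ax_t\in\mathcal G$.

Let $x^\circ$ be the best action with $Ax^\circ\in\mathcal G$, so that $0\le\theta^\top x^\circ\le1$. By the same observation, $x^\circ/(1+\varphi_t(x^\circ)/\bar r)$ is feasible in line 1. Its objective value is at least
$$\frac{\theta^\top x^\circ+\varphi_t(x^\circ)/\bar r}{1+\varphi_t(x^\circ)/\bar r}\ge\theta^\top x^\circ.$$
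Hence $\theta^\top x^\circ\le\theta^\top\tilde x_t+(2+1/\bar r)\varphi_t(\tilde x_t)$. Multiply by the scaling factor in line 2, which equals $1-\varphi_t(x_t)/\bar r$, to obtain
$$\theta^\top(x^\circ-x_t)\le2(1+1/\bar r)\,\varphi_t(x_t).$$
The regret bounds follow from Cauchy–Schwarz and the inequality $\sum_t\|x_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+T/d)$ of [20, Lemmas 10 and 11]. The second width is a maximum of $2d$ linear functions, so line 1 splits into $2d$ programs with linear objectives. ■
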